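# Minimax Optimal Cost-sensitive Boosting with p-norm Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cost-sensitive classifiers can be trained by boosting a $p$-norm cost functional, and the main expense in doing so is the number $T$ of calls to the weak learner. In this paper we determine the least excess loss that $T$ calls can guarantee on large samples. For every $T$ and every number of classes, it equals the value of a finite-dimensional saddle point problem. For every $p>1$ we also give an explicit method with excess loss at most $\frac{\pi^2}{8}V(H^*)/T+o(1/T)$, where $V(H^*)$ is a weighted variance of the optimal ensemble, and we prove a matching lower bound for randomized methods. For two classes and unit costs, the coefficient $9p(p-1)2^{p-2}$ of Lozano and Abe is replaced by the optimal coefficient $\pi^2(p-1)^p/(8p^{p-1})$.

## 1 Introduction

When some classification errors are more expensive than others, a classifier should be judged by its average cost. Lozano and Abe [12] replaced this non-convex objective by a convex $p$-norm cost functional, which they minimized over the convex hull of a base class by gradient boosting. Each round trains one more hypothesis, so it is important to know how much loss remains after $T$ rounds. Their main result [12, Theorem 4.2], which builds on Zhang [20], bounds the excess loss by $9M/(T+2)$, where $M=p(p-1)2^{p-2}C_{\max}$ and $C_{\max}$ is the largest cost. It asks the weak learner to have error $O(t^{-2})$ in round $t$. Its proof uses a Lipschitz gradient, which the functional lacks when $1<p<2$.

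Gradient boosting over a convex hull is an instance of the Frank–Wolfe method [7], for which better general bounds are known. For a $\beta$-smooth objective on a set of diameter $D$, the excess loss is at most $2\beta D^2/(T+2)$ [10], and recent work brings the factor 2 arbitrarily close to 1 in Euclidean spaces [22]. Lower bounds match these up to constant factors [10, 11], also for randomized methods [17]. For the $p$-norm functional with $p\ge2$, such upper bounds are of order $p^2/T$. For $1<p<2$, the theory of Hölder continuous gradients gives $O(T^{-(p-1)})$ [16, 9].

In this paper we find the optimal guarantee, which smoothness and diameter do not capture. It is of order $1/T$ for all $p>1$, and its coefficient grows only linearly in $p$. We first give a simple method with these two properties at every round (Theorem 4.1), which also tolerates a learner that is accurate only up to a constant factor (Theorem 4.2). Our main method has excess loss at most
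$$\frac{\pi^2}{8T}\cdot\frac{p(p-1)}{|S|}\sum_{x,y}C_{x,y}\,H^*(y|x)^{p-1}\bigl(1-H^*(y|x)\bigr)+o(1/T),$$
where $S$ is the sample, $C_{x,y}$ are the costs and $H^*$ is the optimal ensemble (Theorem 4.3). The remainder depends on neither the sample size nor the base class, and learner errors $o(1/t)$ suffice. We then characterize the minimax excess loss exactly, for every $T$ and in fact for every continuous convex loss (Theorem 5.2). Finally, we show that the leading term above is optimal near any prescribed ensemble with positive entries (Theorem 5.3).

Several earlier ideas enter the proofs. Finite differences serve as weights in boost-by-majority and drifting games [8, 18]. The expression $s(1-s)\phi''(s)$, which governs our bounds for a loss $\phi$, is classical in the theory of Bernstein polynomials [5]. Proposition 3.2 is a dual averaging argument [15], in the spirit of the duality between subgradient and conditional gradient methods [3]. The constant $\pi^2/8$ and sine-shaped averaging weights also occur in the analysis of the projected subgradient method by Zhu, Zhang and Xia [21]. Writing the value of a game as a maximum over stochastic processes follows [1], and releasing information one layer per call goes back to [14].

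## 2 Preliminaries

We use the setting of [12], with all sums over the sample normalized as averages. Let $S$ be a finite sample, let $\hat E_x$ denote the average over $S$, and let $Y$ be a set of $k\ge2$ labels. Predicting $y$ on $x$ costs $C_{x,y}\ge0$, and each example has a label of cost zero. Put $C_{\max}=\max C_{x,y}>0$ and $\bar C=\hat E_x\sum_yC_{x,y}$.

Let $\Delta$ be the probability simplex on $Y$, with vertices $e_y$. A *stochastic hypothesis* assigns a vector $f(\cdot|x)\in\Delta$ to each example. Ordinary classifiers are those that assign vertices. Let $\mathcal F$ be a class of stochastic hypotheses on $S$, and let $\mathcal H$ be its closed convex hull. For $p>1$, the objective is
$$L(H)=\hat E_x\sum_yC_{x,y}\,\phi(H(y|x)),\qquad \phi(s)=s^p .$$
We denote by $H^*$ a minimizer over $\mathcal H$, and call $L(H)-L(H^*)$ the *excess loss* of $H$.

Write $\langle w,f\rangle=\hat E_x\sum_yw_{x,y}f(y|x)$. At its $t$-th call, the weak learner receives weights $w$ and returns $f_t\in\mathcal F$ with $\langle w,f_t\rangle\le\inf_{f\in\mathcal F}\langle w,f\rangle+\epsilon_t$. In particular,
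$$\langle w,f_t-H^*\rangle\le\epsilon_t. \tag{1}$$
The learner is *exact* if all $\epsilon_t=0$. Negative weights are harmless, since adding a constant to all the weights of one example does not change the learner's task. A *booster* knows the sample but not $\mathcal F$. It makes $T$ adaptive and possibly randomized calls with arbitrary weights, and outputs any convex combination of the answers.

Our bounds involve
$$\psi(s)=p(p-1)s^{p-1}(1-s),\qquad \kappa_p=\max_{[0,1]}\psi=\frac{(p-1)^p}{p^{p-1}},\qquad V(H)=\hat E_x\sum_yC_{x,y}\,\psi(H(y|x)).$$
Note that $\psi(s)=s(1-s)\phi''(s)$ and $\kappa_p\le p-1$. For a differentiable convex function $g$, we write $B_g(u,v)=g(u)-g(v)-g'(v)(u-v)\ge0$.

## 3 Methodology

### 3.1 Secant Weights

A step of size $\alpha$ moves a coordinate $h$ of the ensemble to a point of the interval $J=[(1-\alpha)h,\,(1-\alpha)h+\alpha]$, which also contains $h$. In place of the derivative at $h$, we use the slope across this interval,
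$$D_\alpha g(h)=\frac{g((1-\alpha)h+\alpha)-g((1-\alpha)h)}{\alpha}.$$
The next proposition shows that curvature near $0$ and $1$ then contributes little.

**Proposition 3.1.** *Let $g$ be convex on $[0,1]$ with absolutely continuous derivative. Let $h,f,u\in[0,1]$ and $\alpha\in(0,1]$, and let $\hat u$ be the point of $J$ nearest to $u$. Then*
$$\begin{aligned}g((1-\alpha)h+\alpha f)-g(u)\le{}&(1-\alpha)(g(h)-g(u))+\alpha D_\alpha g(h)(f-u)\\&+\alpha\int_J\min(s,h+u)(1-s)g''(s)\,ds-\alpha B_g(u,\hat u).\end{aligned}$$

*Proof.* Write $J=[s_0,s_1]$. Let $\ell$ be the affine function that agrees with $g$ at $s_0$ and $s_1$, and put $d=\ell-g$. Since $g\le\ell$ on $J$,
$$g((1-\alpha)h+\alpha f)\le(1-\alpha)\ell(h)+\alpha\ell(u)+\alpha D_\alpha g(h)(f-u).$$
It remains to bound $(1-\alpha)d(h)+\alpha d(u)$. The slope of $\ell$ lies between $g'(s_0)$ and $g'(s_1)$, so $d(u)\le d(\hat u)-B_g(u,\hat u)$. For $v\in J$, integration by parts gives
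$$d(v)=\int_JG(v,s)g''(s)\,ds,\qquad G(v,s)=\frac{(\min(v,s)-s_0)(s_1-\max(v,s))}{\alpha}.$$
Consider the kernel $\bar G(s)=(1-\alpha)G(h,s)+\alpha G(\hat u,s)$. For $s\le h$ we have $G(h,s)=(s-s_0)(1-h)$. As $(1-\alpha)(1-h)=1-s_1$,
$$\bar G(s)\le(s-s_0)\bigl[(1-s_1)+(s_1-s)\bigr]\le\alpha s(1-s).$$
For $s\ge h$ we have $G(h,s)=h(s_1-s)$, and hence
$$\bar G(s)\le(s_1-s)\bigl[s_0+\min(\hat u,s)-s_0\bigr]\le\alpha(1-s)\min(\hat u,s).$$
Since $\hat u\le h+u$, both bounds are at most $\alpha\min(s,h+u)(1-s)$. □

The resulting method is shown in Figure 1.

> 1. Let $H_0$ be any stochastic hypothesis.
> 2. **For** $t=1,\dots,T$:
>    - (a) Set $\alpha_t=2/(t+1)$ and $w_{x,y}=C_{x,y}\,D_{\alpha_t}\phi(H_{t-1}(y|x))$.
>    - (b) Call the weak learner with $w$ to obtain $f_t$.
>    - (c) Set $H_t=(1-\alpha_t)H_{t-1}+\alpha_tf_t$.
> 3. Return $H_T$.

Figure 1: Method $L_p$-Secant. Since $\alpha_1=1$, the choice of $H_0$ has no effect.

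### 3.2 A Clipped Recursion for the Huber Loss

To reach the optimal constant, we treat the locally quadratic part of the loss separately. For $\eta>0$, let
$$q(z)=\max_{|v|\le\eta}\,(vz-v^2/2)$$
be the Huber function. Its second derivative is $1$ on $(-\eta,\eta)$ and $0$ outside. For an integer $N\ge1$, put
$$\delta=\frac{\pi}{2N},\qquad r_t=\cos(t\delta),\qquad\lambda_t=r_{t-1}-r_t. \tag{2}$$
The numbers $\lambda_1,\dots,\lambda_N$ are positive and increasing, sum to one, and satisfy $\lambda_t\le\delta\sin(t\delta)$. Given real numbers $z_1,z_2,\dots$, define
$$Z_t=\sum_{i\le t}\lambda_iz_i,\qquad W_t=\sum_{i\le t}\lambda_iv_i,\qquad v_t=\operatorname{clip}\Bigl(\frac{Z_{t-1}+r_tW_{t-1}}{1-r_tr_{t-1}}\Bigr), \tag{3}$$
where clip is the projection onto $[-\eta,\eta]$. Thus $v_t$ depends only on $z_1,\dots,z_{t-1}$.

**Proposition 3.2.** *For all real $z,z_1,\dots,z_N$,*
$$q(Z_N)-q(z)\le\sum_{t=1}^N\lambda_tv_t(z_t-z)+\frac{\delta^2}2\sum_{t=1}^Nz_t^2 .$$

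*Proof.* For $|v|\le\eta$, let
$$Q_t(v)=vZ_t-\frac{v^2}2+\frac{(W_t+r_tv)^2}2-\sum_{i\le t}\lambda_iv_iz_i .$$
Then $Q_0=0$. Since $W_t+r_tv_t=W_{t-1}+r_{t-1}v_t$, we have $Q_t(v_t)=Q_{t-1}(v_t)$ and
$$Q_t'(v_t)=\lambda_tz_t+\bigl[Z_{t-1}+r_tW_{t-1}-(1-r_tr_{t-1})v_t\bigr].$$
By Eq. 3, the bracket times $v-v_t$ is nonpositive whenever $|v|\le\eta$. Also $Q_t''=-\sin^2(t\delta)$. Therefore
$$Q_t(v)\le Q_{t-1}(v_t)+\lambda_tz_t(v-v_t)-\tfrac12\sin^2(t\delta)(v-v_t)^2\le\max Q_{t-1}+\tfrac12\delta^2z_t^2 .$$
Summing over $t$ and using $r_N=0$, we get
$$q(Z_N)+\tfrac12W_N^2-\sum_t\lambda_tv_tz_t=\max Q_N\le\tfrac12\delta^2\sum_tz_t^2.$$
Finally $|W_N|\le\eta$, so $q(z)\ge W_Nz-W_N^2/2$. The last two inequalities give the claim. □

### 3.3 Splitting the Loss

Our main method, shown in Figure 2, first computes a rough estimate of $H^*$. On each coordinate it then writes $\phi$ as a multiple of a Huber function centered at the estimate, plus a convex remainder. The first part is handled by Eq. 3 and the second by secant weights. The decomposition is exact, so the method remains valid on coordinates where the estimate is wrong. Apart from the call to the learner, a round takes $O(k|S|)$ arithmetic operations and evaluations of $\phi$.

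> 1. Set $\bar p=\max(p,2)$, $\eta=T^{-1/(2\bar p+7)}$, $T_0=\lceil\eta T\rceil$ and $N=T-T_0$. Define $r_t,\lambda_t$ by Eq. 2.
> 2. Run $L_p$-Secant for $T_0$ rounds, call its output $A$, and set $H_0=A$.
> 3. For each pair $(x,y)$ separately, set
> $$a=A(y|x),\qquad I=[a-\eta,a+\eta]\cap(0,1],\qquad b=\inf_I\phi'',$$
> $$\beta=(1-\eta)b,\qquad g(s)=\phi(s)-\beta q(s-a).$$
> 4. **For** $t=1,\dots,N$:
>    - (a) Set $\alpha_t=\lambda_t/(1-r_t)$.
>    - (b) For each $(x,y)$, compute $v_t$ by Eq. 3 with $z_i=f_i(y|x)-a$, and set $w_{x,y}=C_{x,y}\bigl[D_{\alpha_t}g(H_{t-1}(y|x))+\beta v_t\bigr]$.
>    - (c) Call the weak learner with $w$ to obtain $f_t$. This is call number $T_0+t$.
>    - (d) Set $H_t=(1-\alpha_t)H_{t-1}+\alpha_tf_t$.
> 5. Return $H_N=\sum_t\lambda_tf_t$.

Figure 2: Method $L_p$-Split, for $T$ large enough that $N\ge1$.

## 4 Convergence Analysis

We begin with a bound that holds at every round.

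**Theorem 4.1.** *For all $p>1$ and $T\ge1$, the method $L_p$-Secant satisfies*
$$L(H_T)-L(H^*)\le\frac{4M'}{T+3}+\frac{2}{T(T+1)}\sum_{t=1}^Tt\epsilon_t$$
*with $M'=\kappa_p\bar C$. If $p\ge2$, the bound also holds with $M'=2pC_{\max}$.*

*Proof.* Apply Proposition 3.1 with $g=\phi$, $h=H_{t-1}(y|x)$, $f=f_t(y|x)$ and $u=H^*(y|x)$. The integral is at most $\alpha_t\kappa_p$. If $p\ge2$, then $(1-s)\phi''(s)\le p$ on $[0,1]$. In that case the integral is also at most $\alpha_tp(h+u)$, and $h+u$ sums to 2 over the labels.

Multiply by $C_{x,y}$, sum over $y$ and average over $x$. By Eq. 1, the excess loss $\mathcal E_t$ of $H_t$ satisfies $\mathcal E_t\le(1-\alpha_t)\mathcal E_{t-1}+\alpha_t^2M'+\alpha_t\epsilon_t$. Equivalently,
$$t(t+1)\mathcal E_t\le(t-1)t\,\mathcal E_{t-1}+4M'\frac t{t+1}+2t\epsilon_t .$$
Sum over $t$, and note that $\sum_{t\le T}t/(t+1)\le T(T+1)/(T+3)$ by Jensen's inequality. □

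The weights of $L_p$-Secant are nonnegative, so one can also allow a learner that misses the optimum by a constant factor. The next theorem does so, and is most informative when the optimal loss is small. Its additive term is $O(p/T)$, whereas convex approximation in a general $L_p$ norm has rate $T^{-\min(1/2,\,1-1/p)}$ [6]. The argument is related to analyses of $\ell_p$ load balancing [2, 13].

**Theorem 4.2.** *Let $\rho\ge1$, and assume only that $\langle w,f_t\rangle\le\rho\inf_{f\in\mathcal F}\langle w,f\rangle$ in each round of $L_p$-Secant. Then, for all $p>1$ and $T\geq1$,*
$$L(H_T)^{1/p}\le\rho\,L(H^*)^{1/p}+\frac{4p\,\bar C^{1/p}}{T+1}.$$

*Proof.* The quantity $\|H\|=(L(H)/\bar C)^{1/p}$ is an $L_p$ norm under a probability measure. Let $R=\rho\|H^*\|$. Since $\|H_t\|\le1$, we may assume $R\le1$. We prove $\|H_t\|\le R+2p\alpha_t$ by induction.

Put $\alpha=\alpha_t$, $F=(1-\alpha)H_{t-1}$ and $s=(1-\alpha)R+2p\alpha-p\alpha^2$. Then $\|F\|\le s$. This is clear for $t=1$, and for $t>1$ it follows from the induction hypothesis and $(1-\alpha)\alpha_{t-1}\le\alpha(1-\alpha/2)$. By convexity,
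$$L(H_t)\le L(F)+\alpha\langle w,f_t\rangle\le L(F)+\alpha\rho\langle w,H^*\rangle.$$
Since $w_{x,y}\le pC_{x,y}(F(y|x)+\alpha)^{p-1}$, the inequalities of Hölder and Minkowski give
$$\|H_t\|^p\le s^p+p\alpha R(s+\alpha)^{p-1}.$$
Let $d=(p-1)\alpha$, so that $s\ge R+d$. If $R>0$, then $(1+\alpha/s)^{p-1}\le e^{d/(R+d)}\le1+d/R$. Hence, also when $R=0$,
$$\|H_t\|^p\le s^p+ps^{p-1}\alpha(R+p\alpha)\le(s+\alpha R+p\alpha^2)^p=(R+2p\alpha)^p.\qquad\square$$

We now turn to the sharp bound. Let $\gamma=\min(p-1,1)$.

**Theorem 4.3.** *For every $p>1$ there are constants $K$ and $T_1$, depending only on $p$, with the following property. If $T\ge T_1$ and $t\epsilon_t\le\bar\epsilon$ for all $t\le T$, then the output $H$ of $L_p$-Split satisfies*
$$L(H)-L(H^*)\le\frac{\pi^2}{8T}V(H^*)+\frac KT\Bigl((\bar C+\bar\epsilon)\,T^{-\gamma/(2\bar p+7)}+\max_{T_0<t\le T}t\epsilon_t\Bigr).$$
*In particular, the second term is $o(1/T)$ whenever $\epsilon_t=o(1/t)$.*

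*Proof.* Throughout, $K$ and $c$ are positive constants that depend only on $p$ and may change from line to line, and $T$ is sufficiently large in terms of $p$. Note that $\eta\to0$, $\eta^3N\to\infty$ and $1/N\le(1+K\eta)/T$.

*Step 1: elementary estimates.* For $u,v\in[0,1]$,
$$B_\phi(u,v)\ge c|u-v|^{\bar p}. \tag{4}$$
For $p\le2$ this follows from $\phi''\ge p(p-1)$. For $p>2$, write $B_\phi(u,v)$ as the integral of $|u-s|\phi''(s)$ over the segment between $u$ and $v$, and keep only the middle third. There both $s$ and $|u-s|$ are at least $|u-v|/3$.

Fix a coordinate, with $a,I,b,\beta,g$ as in Figure 2. The following hold, with derivatives understood almost everywhere:
$$\beta\le b\le K\eta^{\gamma-1},\qquad\eta\phi''\le g''\le\phi'',\qquad sg''(s)\le K\eta^\gamma\ \text{ on }I. \tag{5}$$
The first holds because $I$ contains a point of $[\eta,1]$. The second holds because $g''=\phi''-(1-\eta)b$ on $I$, and $g''=\phi''$ elsewhere. For the third, note that $s\phi''(s)$, like $\psi$, is Hölder continuous of order $\gamma$. So for $s,s'\in I$,
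$$s(\phi''(s)-\phi''(s'))=\bigl[s\phi''(s)-s'\phi''(s')\bigr]+(s'-s)\phi''(s')\le K\eta^\gamma+2\eta\phi''(s').$$
Letting $\phi''(s')\to b$ gives $sg''(s)\le K\eta^\gamma+3\eta b\le K\eta^\gamma$.

Finally, from $\lambda_t=\int_{(t-1)\delta}^{t\delta}\sin\theta\,d\theta$ we obtain
$$\frac t{2N^2}\le\lambda_t\le\delta^2t,\qquad\alpha_t\le\delta\cot(t\delta/2)\le\frac2t,\qquad\lambda_t\alpha_t\le2\delta^2. \tag{6}$$

*Step 2: an inequality for one coordinate.* Abbreviate $h_t=H_t(y|x)$, $f_t=f_t(y|x)$ and $u=H^*(y|x)$, and let $\omega_t=D_{\alpha_t}g(h_{t-1})+\beta v_t$. We claim that
$$\phi(h_N)-\phi(u)-\sum_t\lambda_t\omega_t(f_t-u)\le\frac{\pi^2}{8N}\psi(u)+\frac KN\Bigl(\eta^\gamma+\frac{\mathbf 1\{|a-u|>\eta^2\}}\eta\Bigr). \tag{7}$$

Let $J_t$ be the interval of Proposition 3.1 in round $t$. It has length $\alpha_t$ and contains $h_{t-1}$ and $h_t$. Apply that proposition to $g$, multiply by $1-r_t$ and sum over $t$. The sum telescopes, because $(1-r_t)(1-\alpha_t)=1-r_{t-1}$. Then add $\beta$ times the inequality of Proposition 3.2, with $z=u-a$ and $Z_N=h_N-a$. By Eq. 4 and Eq. 5, the left side of Eq. 7 is at most $E_1+E_2-E_3$, where
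$$E_1=\frac{\beta\delta^2}2\sum_t(f_t-a)^2,\qquad E_2=\sum_t\lambda_t\int_{J_t}sg''(s)\,ds,\qquad E_3=c\eta\sum_t\lambda_t\operatorname{dist}(u,J_t)^{\bar p}.$$
By Eq. 5 and Eq. 6, each term of $E_2$ is at most $K\delta^2$, and
$$E_1+E_2\le\frac K{\eta N}. \tag{8}$$
This proves Eq. 7 when $|a-u|>\eta^2$. Assume from now on that $|a-u|\le\eta^2$, and put $\tau=\lceil\eta N\rceil$.

Suppose first that $|h_{t_0}-u|>\eta^2$ for some $t_0\ge\tau$. Consider the $j=\lfloor\eta^2t_0/8\rfloor\ge\eta^3N/16$ rounds with $t_0-j<t\le t_0$. Each has $t\ge t_0/2$, so $\alpha_t\le4/t_0$ and $\lambda_t\ge\eta/(4N)$. Consecutive intervals $J_t$ intersect. Their union over these rounds is therefore an interval of length at most $\eta^2/2$ that contains $h_{t_0}$, and each of them is at distance at least $\eta^2/2$ from $u$. Hence
$$E_3\ge c\eta^{2\bar p+5}=\frac c{\eta^2T}.$$
For large $T$ this exceeds the bound in Eq. 8, so Eq. 7 holds.

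Otherwise $|h_t-a|\le2\eta^2$ for all $t\ge\tau$. Since $2\eta^2+2/\tau\le\eta$, we have $J_t\subseteq[a-\eta,a+\eta]$ for these $t$. Eq. 5 and Eq. 6 then give
$$E_2\le K\delta^2(\tau+N\eta^\gamma)\le K\eta^\gamma/N.$$
Moreover $Z_t=(1-r_t)(h_t-a)$ satisfies $|Z_t|\le2\eta^2$ for $t\ge\tau$. As $1/\lambda_t$ is decreasing, summation by parts yields
$$\Bigl|\sum_{t=1}^N(f_t-a)\Bigr|\le\tau+\Bigl|\sum_{t>\tau}\frac{Z_t-Z_{t-1}}{\lambda_t}\Bigr|\le\tau+\frac{4\eta^2}{\lambda_{\tau+1}}\le10\eta N.$$
Since $f_t^2\le f_t$, we have $(f_t-a)^2\le a(1-a)+(1-2a)(f_t-a)$. Also $\beta a(1-a)\le\psi(a)$. Therefore
$$E_1\le\frac{\pi^2}{8N}\bigl(\psi(a)+10\beta\eta\bigr)\le\frac{\pi^2}{8N}\psi(u)+\frac{K\eta^\gamma}N .$$
This completes the proof of Eq. 7.

*Step 3: summing over coordinates.* Let
$$\mu=\hat E_x\sum_yC_{x,y}\,\mathbf 1\{|A(y|x)-H^*(y|x)|>\eta^2\}.$$
Multiply Eq. 7 by $C_{x,y}$, sum over $y$ and average over $x$. By Eq. 1,
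$$L(H)-L(H^*)\le\sum_{t=1}^N\lambda_t\epsilon_{T_0+t}+\frac{\pi^2}{8N}V(H^*)+\frac KN\Bigl(\bar C\eta^\gamma+\frac\mu\eta\Bigr).$$
By Eq. 6, the first sum is at most $N\delta^2\max_{T_0<t\le T}t\epsilon_t$.

The derivative of $L$ at $H^*$ in the direction $A-H^*$ is nonnegative. Hence Eq. 4 and Theorem 4.1 give
$$c\eta^{2\bar p}\mu\le L(A)-L(H^*)\le\frac{K(\bar C+\bar\epsilon)}{\eta T},$$
so $\mu/\eta\le K(\bar C+\bar\epsilon)\eta^5$. The theorem follows from $1/N\le(1+K\eta)/T$ and $V(H^*)\le\kappa_p\bar C$. □

## 5 Optimality

### 5.1 The Exact Minimax Value

Write $L(H)=\hat E_x\Phi_x(H(\cdot|x))$, where $\Phi_x(u)=\sum_yC_{x,y}u_y^p$. This subsection uses only that each $\Phi_x$ is continuous and convex on $\Delta$, and it applies to every such loss. Let $S_n$ be the sample obtained by replacing each $x\in S$ with $n$ distinct examples that have the same loss function. We call these the *copies* of $x$.

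For a distribution $P$ of labels $(y_1,\dots,y_{T+1})\in Y^{T+1}$, let $m_t\in\Delta$ be the conditional law of $y_{T+1}$ given $y_1,\dots,y_t$. Then $m_0,\dots,m_T$ is a martingale. Let $\mathcal P$ be the set of those $P$ under which, for every $t\le T$, the conditional law of $y_t$ given $y_1,\dots,y_{t-1}$ is $m_{t-1}$. These are the conditionally identically distributed sequences of [4]. Equivalently,
$$E_P\bigl[w_t(y_1,\dots,y_{t-1})\cdot(e_{y_t}-e_{y_{T+1}})\bigr]=0\quad\text{for all }t\le T\text{ and }w_t:Y^{t-1}\to\mathbb R^Y, \tag{9}$$
so $\mathcal P$ is a polytope. With $\lambda$ now ranging over all probability vectors in $\mathbb R^T$, define
$$\Psi_x(\lambda,P)=E_P\Bigl[\Phi_x\Bigl(\sum_{t=1}^T\lambda_te_{y_t}\Bigr)-\Phi_x(m_T)\Bigr],\qquad\Gamma_T=\min_\lambda\hat E_x\max_{P\in\mathcal P}\Psi_x(\lambda,P).$$
The number $\Gamma_T$ is the same for $S$ and for $S_n$.

We first turn distributions in $\mathcal P$ into hard base classes.

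**Proposition 5.1.** *Fix $T$, $\varepsilon>0$, and distributions $P_x\in\mathcal P$ of full support for $x\in S$. For all large $n$ there is a random finite class of ordinary classifiers on $S_n$, with an exact weak learner, such that for every booster making $T$ calls the following hold together with probability at least $1-\varepsilon$.*

*(a) The output $H$ satisfies $L(H)\ge\min_\lambda\hat E_xE_{P_x}\Phi_x(\sum_t\lambda_te_{y_t})-\varepsilon$.*

*(b) $L(H^*)\le\hat E_xE_{P_x}\Phi_x(m_T)+\varepsilon$.*

*(c) For every $x\in S$, the average of $H^*$ over the copies of $x$ is within $\varepsilon$, in each coordinate, of the vector $m_0$ of $P_x$.*

*Proof.* Extend each $P_x$ by drawing $y_{T+1},\dots,y_{T+N}$ independently from $m_T$, given $y_1,\dots,y_T$. Fix $N$ so large that, for every $x$,
$$E\,\Phi_x\Bigl(\frac1N\sum_{j>T}e_{y_j}\Bigr)\le E\,\Phi_x(m_T)+\frac\varepsilon2. \tag{10}$$
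By the martingale property, whenever $t\le T$ and $j\ge t$, the conditional law of $y_j$ given $y_1,\dots,y_{t-1}$ is $m_{t-1}$. By full support, all entries of all the vectors $m_t$ are at least some $\sigma>0$.

Draw one such sequence independently for each example $z\in S_n$, using $P_x$ for the copies of $x$. This defines random classifiers $y_j:S_n\to Y$. Let $\nu=|S_n|$, and set
$$d_j=0\ \ (j>T),\qquad d_T=\lceil\nu^{2/3}\rceil,\qquad d_j=\lceil2/\sigma\rceil\,d_{j+1}\ \ (j<T).$$
Thus $d_1=o(n)$. Let $\mathcal F_j$ consist of all classifiers that differ from $y_j$ on at most $d_j$ examples, and let $\mathcal F=\bigcup_j\mathcal F_j$. The learner finds the least $j$ for which $\mathcal F_j$ contains a minimizer over $\mathcal F$. It returns the first such minimizer in a fixed ordering of all classifiers. This learner is exact.

Let $t\le T$ and $j>t$. Condition on $y_1,\dots,y_{t-1}$, and fix any weights $w$. We claim that
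$$\Pr\Bigl[\min_{f\in\mathcal F_j}\langle w,f\rangle<\min_{f\in\mathcal F_t}\langle w,f\rangle\Bigr]\le\frac4{\sigma^2\nu^{1/3}}. \tag{11}$$
We may assume that $\min_yw_{z,y}=0$ for every $z$. Let $S'$ consist of $d_t$ examples with the largest values of $\max_yw_{z,y}$, and let $\zeta$ be the least of these $d_t$ values. Put $\tilde w=\min(w,\zeta)$, which equals $w$ outside $S'$.

Changing $y_t$ on $S'$ to labels of weight zero gives a member of $\mathcal F_t$ with total weight $\sum_{z\notin S'}\tilde w_{z,y_t(z)}$. If $\zeta=0$, this total is zero and Eq. 11 is clear. Suppose that $\zeta>0$. Every member of $\mathcal F_j$ has total weight at least $\sum_z\tilde w_{z,y_j(z)}-d_j\zeta$. So the event in Eq. 11 implies
$$\sum_z\Bigl(\tilde w_{z,y_j(z)}-\mathbf 1\{z\notin S'\}\,\tilde w_{z,y_t(z)}\Bigr)<d_j\zeta\le\frac{\sigma d_t\zeta}2 .$$
The $\nu$ summands are independent and lie in $[-\zeta,\zeta]$. They have mean zero outside $S'$, and mean at least $\sigma\zeta$ on $S'$. Chebyshev's inequality bounds the probability by $4\nu/(\sigma d_t)^2$, which proves Eq. 11.

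Now fix the booster's random seed. Run it against a modified learner that answers call $t$ by the same rule, but using only $\mathcal F_1\cup\dots\cup\mathcal F_t$. In this run the $t$-th query is determined by $y_1,\dots,y_{t-1}$. By Eq. 11, the two learners give the same answers throughout, except with probability at most $4T(T+N)/(\sigma^2\nu^{1/3})$. When they do, the output is a convex combination of $T$ members of $\mathcal F_1\cup\dots\cup\mathcal F_T$. For some $\lambda$, it therefore equals $\sum_{t\le T}\lambda_te_{y_t(z)}$ on all but $Td_1=o(n)$ examples.

As $n\to\infty$, the frequency of each of the finitely many label sequences among the copies of $x$ converges in probability to its probability. Since $\Phi_x$ is bounded, the resulting convergence of losses is uniform in $\lambda$, which gives (a). Comparing $H^*$ with the average of $y_{T+1},\dots,y_{T+N}$ and using Eq. 10 gives (b). Each $y_j$ has marginal law $m_0$ and $d_j=o(n)$, so the property in (c) holds for every member of $\mathcal F$, and hence for every member of $\mathcal H$. □

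The next theorem shows that $\Gamma_T$ is exactly the best guarantee on large samples. We use Sion's minimax theorem [19] in the following form. If a continuous function is concave in a variable that ranges over a compact convex set, and convex in a variable that ranges over a convex set, then the maximum over the first and the infimum over the second can be exchanged.

**Theorem 5.2.** *Let $T\ge1$ and $\varepsilon>0$.*

*(i) On $S$, and on every $S_n$, some deterministic booster making $T$ calls has excess loss at most $\Gamma_T+\varepsilon$ for every base class and every exact weak learner.*

*(ii) For all large $n$ there is a random finite class of ordinary classifiers on $S_n$, with an exact weak learner, on which every booster making $T$ calls has excess loss at least $\Gamma_T-\varepsilon$ with probability at least $1-\varepsilon$.*

*Proof.* For an arbitrary distribution $P$ on $Y^{T+1}$,
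$$E_P\Phi_x(m_T)=\sum_{\mathbf y\in Y^T}P(\mathbf y)\,\Phi_x\bigl(P(\mathbf y,\cdot)/P(\mathbf y)\bigr),$$
where terms with $P(\mathbf y)=0$ are zero. This is a sum of perspective functions of $\Phi_x$, so it is convex and continuous in $P$. Hence $\Psi_x$ is continuous, convex in $\lambda$ and concave in $P$.

(i) By continuity, choose $\lambda$ with positive entries such that $G_x=\max_{P\in\mathcal P}\Psi_x(\lambda,P)$ satisfies $\hat E_xG_x\le\Gamma_T+\varepsilon/2$. By Eq. 9,
$$G_x=\max_P\inf_{w_1,\dots,w_T}\Bigl\{\Psi_x(\lambda,P)-\sum_t\lambda_tE_P\bigl[w_t(y_1,\dots,y_{t-1})\cdot(e_{y_t}-e_{y_{T+1}})\bigr]\Bigr\},$$
where $P$ now ranges over all distributions. Exchange the maximum and the infimum, and choose functions $w_t^x$ within $\varepsilon/2$ of the infimum. Then take $P$ under which $y_1,\dots,y_T$ are fixed and $y_{T+1}$ has law $u$. For all $y_1,\dots,y_T$ and all $u\in\Delta$, this gives
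$$\Phi_x\Bigl(\sum_t\lambda_te_{y_t}\Bigr)-\Phi_x(u)\le\sum_t\lambda_t\,w_t^x(y_1,\dots,y_{t-1})\cdot(e_{y_t}-u)+G_x+\frac\varepsilon2. \tag{12}$$

At call $t$, the booster gives example $x$ the weight vector $E\,w_t^x(y_1,\dots,y_{t-1})$, where the $y_i$ are independent with laws $f_i(\cdot|x)$. It outputs $\sum_t\lambda_tf_t$. Once the run is complete, take the expectation of Eq. 12 over independent $y_t\sim f_t(\cdot|x)$, with $u=H^*(\cdot|x)$, and average over $x$. Jensen's inequality on the left and Eq. 1 on the right prove (i) for $S$. The same argument applies to $S_n$.

(ii) By the minimax theorem, there are $P_x\in\mathcal P$ with $\min_\lambda\hat E_x\Psi_x(\lambda,P_x)=\Gamma_T$. The uniform distribution belongs to $\mathcal P$. Mixing in a small amount of it gives distributions of full support and lowers the minimum by at most $\varepsilon/3$. Now apply Proposition 5.1 with $\varepsilon/3$. □

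In particular, randomization and re-optimization of the voting weights do not improve the worst case on large samples. The booster in (i) uses tables of size exponential in $T$. We show next that the explicit method $L_p$-Split matches it to leading order.

### 5.2 The Sharp Constant

We return to the $p$-norm loss. The following theorem matches Theorem 4.3, including its dependence on the optimal ensemble.

**Theorem 5.3.** *Let $p>1$ and $\varepsilon>0$, and let $U$ be a stochastic hypothesis on $S$ with all entries positive. For every sufficiently large $T$ there are an $n$ and a random finite class of ordinary classifiers on $S_n$, with an exact weak learner, such that the output $H$ of every booster making $T$ calls satisfies, with probability at least $1-\varepsilon$,*
$$L(H)-L(H^*)\ge\frac1T\Bigl(\frac{\pi^2}8V(U)-\varepsilon\Bigr)\qquad\text{and}\qquad|V(H^*)-V(U)|\le\varepsilon .$$

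*Proof.* Fix $\theta\in(0,\pi/2)$, and put $\theta'=\pi/2-\theta$ and $\delta=\theta'/T$. In this proof, constants may depend on $p$, $\theta$, $U$ and the costs, but not on $T$ or $\lambda$. Let
$$\Pi_t=\frac{\sin\theta}{\sin(\theta+t\delta)},\qquad a_t=1-\frac{\Pi_t}{\Pi_{t-1}}=\delta\cot(\theta+t\delta)+O(\delta^2).$$
Then $0<a_t<1$ for $1\le t\le T$. Define $P_x$ by a Pólya-type urn. Start from $m_0=U(\cdot|x)$, draw $y_t$ from $m_{t-1}$, and set
$$m_t=(1-a_t)m_{t-1}+a_te_{y_t}.$$
Finally, draw $y_{T+1}$ from $m_T$. The vectors $m_t$ form a martingale with positive entries, so $P_x$ lies in $\mathcal P$ and has full support.

Fix $x$, a label $y$ and a probability vector $\lambda$. Put $u=U(y|x)\in(0,1)$, $r_t=\sum_{i>t}\lambda_i$ and $\xi_t=\mathbf 1\{y_t=y\}-m_{t-1}(y)$. Let $X=\sum_t\lambda_t\mathbf 1\{y_t=y\}$. Then
$$m_T(y)=u+\sum_ta_t\xi_t,\qquad X=u+\sum_tb_t\xi_t,\qquad\text{where }b_t=\lambda_t+r_ta_t .$$

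We first compare the Euclidean norms of $a$ and $b$. Since $\Pi_{t-1}b_t=\Pi_{t-1}r_{t-1}-\Pi_tr_t$, we have $\sum_t\Pi_{t-1}b_t=1$. As $T\to\infty$, Riemann sums give
$$\delta\sum_t\Pi_{t-1}^2\to\sin\theta\cos\theta,\qquad\frac{|a|^2}\delta\to\int_\theta^{\pi/2}\cot^2s\,ds=\cot\theta-\theta'.$$
By the Cauchy–Schwarz inequality, $|b|^2\ge\delta(\tan\theta+\cot\theta)-o(1/T)$. Therefore
$$|b|^2-|a|^2\ge\frac{\theta'^2}T-o(1/T). \tag{13}$$

Next let $v$ be either $a$ or $b$, and let $\Xi=\sum_tv_t\xi_t$. The $\xi_t$ are martingale differences bounded by 1, and
$$E\xi_t^2=u(1-u)-\operatorname{Var}m_{t-1}(y)=u(1-u)-O(1/T).$$
Hence $E\,\Xi^2=|v|^2(u(1-u)-O(1/T))$. The Azuma–Hoeffding bound $\Pr[|\Xi|\ge s]\le2e^{-s^2/(2|v|^2)}$ gives $E|\Xi|^3=O(|v|^3)$. Since $u\in(0,1)$ is fixed, we have uniformly for $s\in[0,1]$
$$B_\phi(s,u)=\tfrac12\phi''(u)(s-u)^2+O(|s-u|^3),\qquad B_\phi(s,u)\ge c(s-u)^2.$$
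As $E\,\Xi=0$, it follows for large $T$ that
$$E\phi(u+\Xi)-\phi(u)=\tfrac12\psi(u)|v|^2+O\bigl(|v|^2/T+|v|^3\bigr),\qquad E\phi(u+\Xi)-\phi(u)\ge c'|v|^2. \tag{14}$$

The error term is $o(1/T)$ for $v=a$, and also for $v=b$ if $|b|^2\le T^{-3/4}$. In that case Eq. 13 gives
$$E\phi(X)-E\phi(m_T(y))\ge\frac{\theta'^2}{2T}\psi(u)-o(1/T).$$
If $|b|^2>T^{-3/4}$, the left side is at least $c'T^{-3/4}-O(1/T)$, so the same inequality holds. Summing with the costs, we obtain
$$\min_\lambda\hat E_x\Psi_x(\lambda,P_x)\ge\frac{\theta'^2}{2T}V(U)-o(1/T).$$
Choose $\theta$ so small that $\frac12\theta'^2V(U)\ge\frac{\pi^2}8V(U)-\varepsilon/2$, and apply Proposition 5.1 with tolerance $T^{-2}$. Parts (a) and (b) give the first assertion.

For the second assertion, extend $U$ to the copies. Part (b) and Eq. 14 give $L(H^*)\le L(U)+O(1/T)$. By (c), the derivative of $L$ at $U$ in the direction $H^*-U$ is $O(T^{-2})$. Hence the cost-weighted average of $B_\phi(H^*(y|z),U(y|z))$ is $O(1/T)$, and so is that of $(H^*(y|z)-U(y|z))^2$. Since $\psi$ is Hölder continuous, $|V(H^*)-V(U)|\le\varepsilon$ for large $T$. □

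**Corollary 5.4.** *For every $p>1$, every number of classes and all costs,*
$$\lim_{T\to\infty}T\,\Gamma_T=\frac{\pi^2}8\max_UV(U),$$
*where $U$ ranges over all stochastic hypotheses. For two classes the limit is $\dfrac{\pi^2(p-1)^p}{8p^{p-1}}\,\bar C$.*

*Proof.* The numbers $\Gamma_T$, $\bar C$ and $\max V$ are the same for $S$ and $S_n$. The upper bound follows from Theorem 4.3 and Theorem 5.2(ii). The lower bound follows from Theorem 5.3, Theorem 5.2(i) and the continuity of $V$. With two classes, each example has at most one label of positive cost, so $\max V=\kappa_p\bar C$. □

Table 1 compares the coefficients. The product of smoothness and squared diameter is infinite for $p<2$ and quadratic in $p$ otherwise. So no improvement of the numerical factor in a bound of the form $\beta D^2/T$ can reproduce the last column.

| $p$ | $9M$ in [12] | $\beta D^2$ | Theorem 4.1 | Optimal (Corollary 5.4) |
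|---|---|---|---|---|
| 1.5 | n/a | $\infty$ | 1.155 | **0.356** |
| 2 | 18 | 2 | 2 | **0.617** |
| 3 | 108 | 6 | 3.556 | **1.097** |
| 5 | 1440 | 20 | 6.554 | **2.021** |
| 10 | 207360 | 90 | 13.947 | **4.302** |

Table 1: Coefficients of $1/T$ for two classes and unit costs, in the worst case over base classes. The bounds of [10, 22] are the column $\beta D^2$ multiplied by a factor between 1 and 2.

## 6 Concluding Remarks

We have characterized the minimax excess loss of cost-sensitive boosting for every number of rounds, evaluated it asymptotically for every $p$-norm loss with $p>1$, and attained the sharp constant with an explicit method that adapts to the optimal ensemble. The lower bounds concern large samples, unrestricted base classes, and outputs that are convex combinations of the learner's answers, so faster rates remain possible under further assumptions. The remainder in Theorem 4.3 decays slowly, and Theorem 4.1 is the more useful bound for moderate $T$. The method $L_p$-Split also needs $T$ in advance, and we have not determined the best constant for methods that do not.

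## References

[1] J. Abernethy, A. Agarwal, P. L. Bartlett, and A. Rakhlin. A stochastic view of optimal regret through minimax duality. In *Conference on Learning Theory*, 2009.

[2] B. Awerbuch, Y. Azar, E. F. Grove, M.-Y. Kao, P. Krishnan, and J. S. Vitter. Load balancing in the $L_p$ norm. In *IEEE Symposium on Foundations of Computer Science*, 1995.

[3] F. Bach. Duality between subgradient and conditional gradient methods. *SIAM Journal on Optimization*, 25(1), 2015.

[4] P. Berti, L. Pratelli, and P. Rigo. Limit theorems for a class of identically distributed random variables. *Annals of Probability*, 32, 2004.

[5] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[6] M. J. Donahue, L. Gurvits, C. Darken, and E. Sontag. Rates of convex approximation in non-Hilbert spaces. *Constructive Approximation*, 13, 1997.

[7] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3, 1956.

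[8] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121(2), 1995.

[9] M. Ito, Z. Lu, and C. He. A parameter-free conditional gradient method for composite minimization under Hölder condition. arXiv:2305.18181, 2023.

[10] M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. In *International Conference on Machine Learning*, 2013.

[11] G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.

[12] A. C. Lozano and N. Abe. Cost-sensitive boosting with p-norm loss functions and its applications. See also: Multi-class cost-sensitive boosting with p-norm loss functions. In *ACM SIGKDD International Conference on Knowledge Discovery and Data Mining*, 2008.

[13] M. Molinaro. Online and random-order load balancing simultaneously. In *ACM-SIAM Symposium on Discrete Algorithms*, 2017.

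[14] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] Y. Nesterov. Primal-dual subgradient methods for convex problems. *Mathematical Programming*, 120, 2009.

[16] Y. Nesterov. Complexity bounds for primal-dual methods minimizing the model of objective function. *Mathematical Programming*, 171, 2018.

[17] S. Pokutta. Smoothness of the feasible set does not accelerate linear-oracle methods. arXiv:2611.39621, 2026.

[18] R. E. Schapire. Drifting games. *Machine Learning*, 43(3), 2001.

[19] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8(1), 1958.

[20] T. Zhang. Sequential greedy approximation for certain convex optimization problems. *IEEE Transactions on Information Theory*, 49(3), 2003.

[21] Z. Zhu, Y. Zhang, and Y. Xia. Minimax strong duality and sharp convex-hull limits for the projected subgradient method. arXiv:2611.36204, 2026.

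[22] Performance estimation for horizon-independent and non-Euclidean algorithm design. arXiv:2612.33445, 2026.
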